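# Sharp Depth Thresholds for Entity Resolution Without Ego IDs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an entity–attribute graph, a record satisfies the predicate $\mathrm{Dup}_r$ when another record of its type shares at least $r$ attribute values with it. Ganesan proved that, for $r\ge2$, a message-passing neural network (MPNN) computes this predicate in four layers with ego IDs, and at no depth without them. The impossibility uses a symmetric graph and an adversarial port numbering. Whether the gap survives on random graphs with planted duplicates was left open.

We show that randomness makes the required depth finite but unbounded, and we determine it. If ports are numbered at random, then $\log_2 n+O(\log\log n)$ layers replace ego IDs on every connected $n$-node graph. An explicit graph shows that this is optimal up to the second-order term.

Our main result concerns sparse random tables with $n^\alpha$ planted pairs, $0<\alpha<1$. With ports, computing $\mathrm{Dup}_2$ throughout the giant component takes exactly $(1+o(1))\sqrt{8\ln n/\kappa}$ layers, for an explicit constant $\kappa$. For $r\ge3$ the threshold drops to $2\ln\ln n/\ln(r-1)\pm O(1)$. Without ports there is a phase transition at $\sqrt n$ planted pairs, where the depth for $\mathrm{Dup}_2$ jumps from order $\sqrt{\log n}$ to at least order $\log n$.

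## 1 Introduction

A database can be drawn as a bipartite graph with records on one side and attribute values on the other. Two records that agree on $r$ values form a copy of $K_{2,r}$, which is the basic evidence that they describe the same thing.

Ganesan [10] determined which MPNN adaptations detect this evidence. For $r\ge2$ the network needs ego IDs, which require a separate run for every record. Without them, reverse message passing and port numbering fail at every depth.

That lower bound compares two copies of $K_{2,r}$ with a connected double cover of $K_{2,r}$, under carefully matched port numbers. It is natural to try to strengthen it to inputs that are not chosen so carefully. Ganesan asks whether the gap appears on random graphs with planted duplicates, and whether some distribution removes the statistical proxies that ego-free networks exploited in preliminary experiments [10, Section 6].

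We determine how much of the lower bound survives. It persists up to a sharp threshold depth and disappears beyond it. The threshold is $\log n$, $\sqrt{\log n}$ or $\log\log n$ in order of magnitude, depending on the input.

**Contributions.** Theorem 1 treats arbitrary connected graphs with random ports. Theorem 2, the main result, and Theorem 3 treat random tables for $r=2$ and $r\ge3$. Theorem 4 treats networks without ports. Each lower bound exhibits a duplicate and a non-duplicate with identical embeddings in the same graph. It therefore applies to networks of any width, even ones trained on that graph. Table 1 in Section 6 collects the results.

## 2 Problem Formulation

A *typed entity–attribute graph* is a bipartite graph with typed nodes and typed edges, all edges pointing from entities to attributes. Let $N_{\rm typed}(u)$ be the set of pairs $(a,\tau)$ such that $u$ has an edge of type $\tau$ to $a$. We set $\mathrm{Dup}_r(u)=1$, and call $u$ a *duplicate*, if some entity $v\ne u$ of the same type has
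$$|N_{\rm typed}(u)\cap N_{\rm typed}(v)|\ge r.$$
Throughout, $r\ge2$ is fixed.

An *ego-free network* is an MPNN with reverse message passing whose initial embeddings are the node types. Its width and its aggregation and update functions are unrestricted.

### 2.1 Port Models

In a port numbering, each node gives distinct numbers to its neighbours. Both numbers on an edge are visible at both ends.

- *Adversarial ports*, the model of [10], are chosen after the graph is known.
- With *random ports*, each node $x$ independently numbers its neighbours $1,\dots,\deg x$ in uniformly random order.

### 2.2 Random Tables with Planted Duplicates

A *table* has one entity type and $d$ *columns* of attributes. Each entity has exactly one attribute in each column. Attributes and edges are typed by their column.

Fix $d\ge r$, $0<\alpha<1$, and $\lambda$ with $(d-1)\lambda>1$. The *random table* $G$ has $n$ values in each column, and its entities are generated independently as follows.

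- There are $\mathrm{Poisson}(\lambda n)$ *single* entities, each with a uniformly random row of values.
- There are $\mathrm{Poisson}(n^\alpha)$ *planted pairs*, each uniform among the pairs of rows that agree in exactly $r$ columns.

The condition $(d-1)\lambda>1$ is the usual one for a giant component. The *bulk* is the union of the components with at least $\sqrt n$ entities. Remark 3 explains why small components must be set aside when $r=2$.

Define
$$\kappa_0=(d-1)\lambda-\ln\lambda\ \ge 1,\qquad 
\kappa=\begin{cases}\kappa_0&\text{for adversarial ports,}\\ \kappa_0+\ln(2\cdot d!)&\text{for random ports.}\end{cases}$$

### 2.3 Research Question

We write w.h.p. for "with probability tending to $1$ as $n\to\infty$".

Depth $K$ *suffices* on a set of entities if some ego-free network of depth $K$ is w.h.p. correct at all of them. With adversarial ports, it must be correct under every numbering.

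Depth $K$ *fails* on the set if w.h.p. the set contains a duplicate and a non-duplicate that every ego-free network of depth $K$ embeds identically. With adversarial ports, this must happen under some numbering.

We ask where failure turns into sufficiency.

**Notation.** Degrees, distances and cycles refer to the underlying simple undirected graph. The *cycle rank* of a connected graph is $|E|-|V|+1$. Implicit constants may depend on $r,d,\lambda,\alpha$.

## 3 Related Work

Ego IDs are due to You et al. [20], and Sato et al. [15] brought port numbering to graph learning. Egressy et al. [9] combined both with reverse message passing. The closest work is Ganesan [10], whose separations are all worst-case.

Views and covering arguments go back to Angluin [3] and Yamashita and Kameda [19]. For worst-case port numberings of graphs of diameter $D$, the depth needed to tell different views apart is $\Theta(D\log(n/D))$ [7, 11]. Random node features can serve as identifiers [1, 16]. Random ports are a much scarcer resource: a node of degree two receives one bit, and a leaf receives none.

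Colour refinement on random graphs has been studied for canonical labelling, in the dense case [4] and the sparse case [2, 17]. Our task is different, and Remark 2 shows that it is solved long before colours become identifiers. Baranwal [5] studies how depth helps to infer hidden labels from noisy features on sparse graphs.

Our methods are closest to those of shotgun assembly [8, 14]. From that literature we take two ideas: proving lower bounds with rare blocking configurations, and bounding the probability that Poisson trees are isomorphic. There the observer sees true neighbourhoods, so $\mathrm{Dup}_r$ is trivial. An ego-free network sees only their unfoldings.

### 3.1 Main Contributions

To our knowledge, the following are new.

1. **A universal bound for random ports.** No distribution on connected entity–attribute graphs preserves the separation of [10] beyond $(1+o(1))\log_2n$ layers, and one graph preserves it that long.
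2. **Sharp average-case thresholds.** These answer the question of [10] for sparse tables. They also separate $r=2$ from $r\ge3$, which lie on the same level of the worst-case hierarchy.
3. **An average-case role for ports.** When $\alpha>1/2$, even adversarial ports reduce the depth from $\Omega(\log n)$ to $O(\sqrt{\log n})$.

## 4 Preliminaries

### 4.1 MPNNs and Views

The *view* $T_K(G,x)$ is the rooted tree of non-backtracking walks of length at most $K$ from $x$, labelled with types and with ports if present. Parallel edges share their ports, so we treat them as one edge labelled with all their types.

We use three standard facts [3, 12, 18].

- The functions computed at $x$ by ego-free networks of depth $K$ are exactly the functions of the isomorphism class of $T_K(G,x)$.
- If a walk of length $j\le K$ leads from $x$ to $y$, then $T_{K-j}(G,y)$ can be read off $T_K(G,x)$.
- Covering maps that preserve labels preserve views.

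### 4.2 Poisson Trees

Grow a random tree from an attribute. Each attribute has $\mathrm{Poisson}(\lambda)$ entity children, and each entity has one attribute child in each of the other $d-1$ columns. Let $\mathbf T_g$ be this tree cut at depth $2g$, so that it has $g$ generations of entities. An outcome is *tall* if it reaches depth $2g$.

Put $g_0=\lceil\lambda\rceil$ and $q_g=\max_{t\text{ tall}}\Pr[\mathbf T_g\cong t]$.

**Lemma 1.** *Every tree $t$ satisfies $\Pr[\mathbf T_{g_0}\cong t]\le e^{-\lambda}$. Moreover, $q_g\to0$ as $g\to\infty$.*

*Proof.* Let $p_g=\max_t\Pr[\mathbf T_g\cong t]$. Sort the children of the root by the isomorphism class $s$ of their subtrees. The class counts are independent Poisson variables whose means $w_s$ satisfy $\sum_s w_s=\lambda$ and $w_s\le\lambda p_{g-1}$. If $t$ has $m_s$ children of class $s$, then
$$\Pr[\mathbf T_g\cong t]=\prod_s e^{-w_s}\frac{w_s^{m_s}}{m_s!}.\tag{1}$$

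Every atom of $\mathrm{Poisson}(w)$ is at most $e^{-\min(w,1)}$. This is immediate for $w\le1$, and adding an independent variable cannot increase the largest atom. Since $\min(w_s,1)\ge w_s/\max(1,\lambda p_{g-1})$, we get
$$p_g\le\max\{e^{-\lambda},e^{-1/p_{g-1}}\}\le\max\{e^{-\lambda},p_{g-1}/e\}.$$
As $p_0=1$, this gives $p_g\le e^{-\lambda}$ for all $g\ge g_0$.

For $g>g_0$, all $w_s$ are at most $\lambda e^{-\lambda}<1$. A tall tree has a child whose class satisfies $w_s\le\lambda q_{g-1}$. Hence (1) gives $q_g\le\lambda e^{-\lambda}q_{g-1}\le q_{g-1}/e$. ∎

Suppose $t$ has $k(t)$ entities, and $b(t)$ attributes at depth less than $2g$. Iterating (1) gives
$$\Pr[\mathbf T_g\cong t]=\frac{\lambda^{k(t)}e^{-\lambda b(t)}}{|\mathrm{Aut}\,t|}.\tag{2}$$

### 4.3 Counting in Random Tables

Let $\hat G$ be obtained from $G$ by merging the two entities of each planted pair into one *planted node*. A *pattern* is a connected bipartite graph whose attributes are labelled by columns and whose other nodes are labelled single or planted. There are $e^{O(s)}$ patterns with $s$ nodes and bounded cycle rank.

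For a pattern $S$ with $k$ single nodes, $p$ planted nodes and cycle rank $c$, put
$$\mu(S)=\lambda^k\,n^{1-c}\,(C_0n^{\alpha-1})^p,$$
where $C_0$ is a sufficiently large constant.

Suppose $m$ attributes of $S$ are marked, and let $t_1,\dots,t_m$ be $g$-generation trees of total size at most $n^{1/4}$. An embedding of $S$ in $\hat G$ has *teeth* $t_1,\dots,t_m$ if the following hold.

- It extends to an embedding of the pattern obtained by gluing $t_i$, with all entities single, to the $i$th marked attribute.
- The attributes at depth less than $2g$ in the $t_i$ have no further neighbours in $\hat G$.

**Lemma 2.** *For large $n$:*

*(a) The expected number of embeddings of $S$ is at most $\mu(S)$.*

*(b) Divide the marked attributes into $z$ classes. The expected number of embeddings having $g_0$-generation teeth that are isomorphic within each class is at most $2\mu(S)e^{-\lambda(m-z)}$.*

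*(c) The expected number of embeddings having tall, mutually isomorphic $g$-generation teeth is at most $2\mu(S)q_g^{m-1}$.*

*Proof.* We use the Mecke formula [13]. It computes the expected number of tuples of distinct Poisson points with a given property. Each possible tuple contributes the product of its intensities, times the probability of the property after the tuple is added to the process.

Single entities adjacent to $j$ specified attributes have total intensity at most $\lambda n^{1-j}$. For planted nodes the bound is $C_0n^{\alpha-j}$. Each attribute of $S$ has $n$ possible images. Multiplying gives (a).

The single entities touching a given set of $b$ attributes have intensity $\lambda b-O(b^2/n)$. For $b\le n^{1/4}$, they are therefore absent with probability $(1+o(1))e^{-\lambda b}$. An embedding with teeth $t_i$ has at least $\prod_i|\mathrm{Aut}\,t_i|$ extensions. By (2), the expected number of such embeddings is at most
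$$2\mu(S)\prod_i\Pr[\mathbf T_g\cong t_i].$$
Sum over one tooth in each class and bound the other factors by Lemma 1. This gives (b) and (c). ∎

For an entity $u$, let $B$ be the subgraph of $G$ induced by the nodes within distance $K$ of $u$, and let $\hat B$ be its image in $\hat G$. A node $x$ on a path $\Lambda\subseteq B$ is *clean* if its component in $B-E(\Lambda)$ is a tree, contains only single entities, and meets $\Lambda$ only in $x$.

**Lemma 3.** *Let $K=O(\sqrt{\log n})$. W.h.p. the following hold for every $u$.*

*(a) $B$ has $n^{o(1)}$ nodes.*

*(b) $\hat B$ is either a tree with at most $1/(1-\alpha)$ planted nodes, or a unicyclic graph with none.*

*(c) If $u$ is single and lies on a cycle of $B$, then $B$ is unicyclic and all its entities are single.*

*(d) On any path in $B$, all but $O(1)$ nodes are clean.*

*Proof.* W.h.p. all degrees are at most $\ln n$, which gives (a).

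If (b) fails, take suitable paths of a breadth-first tree of $\hat B$ together with at most two further edges. This gives a pattern on $O(K)$ nodes with $c=2$, or with $c=1$ and $p\ge1$, or with $p>1/(1-\alpha)$. In each case $\mu\le n^{-\Omega(1)}$. There are only $n^{o(1)}$ such patterns, so Lemma 2(a) proves (b).

In (c), the cycle joins two attributes of $u$ by a path avoiding $u$. The image of this path in $\hat B$ also avoids $u$. So $\hat B$ has a cycle, and (b) applies.

For (d), note that $B$ has bounded cycle rank and $O(1)$ planted entities, by (b). Contracting $\Lambda$, and keeping loops and parallel edges, preserves the cycle rank. Consider a component of $B-E(\Lambda)$ containing $j$ nodes of $\Lambda$. It then contributes $j-1$, plus its own cycle rank, to the total. Thus only $O(1)$ nodes fail to be clean. ∎

For the lower bounds we need the standard giant-component theorem: if $(d-1)\lambda>1$, the single entities w.h.p. form a component with $\Omega(n)$ entities (see, e.g., [6]).

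**Lemma 4.** *Let $P=P_n$ be a table with $k$ single entities and $p\le2$ planted pairs that becomes a tree when the pairs are merged. Fix an attribute $o$ of $P$, and a port numbering at all other nodes. Let $\pi$ be the probability of that numbering under random ports, and let $\pi=1$ in the other models. Suppose that, for some fixed $\gamma>0$,*
$$n^{1-(1-\alpha)p}\,e^{-\kappa_0k}\,\pi/|\mathrm{Aut}\,P|\ \ge\ n^\gamma.\tag{3}$$
*Then w.h.p. the bulk contains a copy of $P$ that is attached to the rest of $G$ only at $o$. With random ports, the copy can be required to carry the given numbering.*

*Proof.* Assume $\gamma\le1/2$. By (3), $P$ has $a=(d-1)k+O(1)=O(\log n)$ attributes. For a small constant $\delta>0$, postpone each single entity to a second round with probability $\delta$.

**First round.** W.h.p. there is a component $C$ with $\Omega(n)$ entities. Since degrees are at most $\ln n$, it has $\Omega(n/\log n)$ attributes in each column.

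Let $X$ count the components isomorphic to $P$, and put $\lambda'=(1-\delta)\lambda$. The calculation of Lemma 2 gives
$$\mathbb EX=\Theta\!\left(n^{1-(1-\alpha)p}\,(\lambda')^ke^{-\lambda'a}/|\mathrm{Aut}\,P|\right).$$
Distinct components have disjoint attribute sets, so the same calculation gives $\mathbb E[X(X-1)]\le(1+o(1))(\mathbb EX)^2$. For small $\delta$, (3) implies $\pi\,\mathbb EX\ge n^{3\gamma/4}$.

Draw the ports now, and redraw them later at any node that gains an edge. By Chebyshev's inequality, w.h.p. there are $\lceil n^{\gamma/2}\rceil$ correctly numbered copies. Keep exactly that many.

**Second round.** W.h.p. no new entity touches two kept copies, since the expected number of such entities is $O(n^{\gamma-1}a^2)$. The new entities touching just one kept copy form independent Poisson processes, one for each copy.

Say that a copy succeeds if its process consists of one entity, which contains $o$ and has all its other attributes in $C$. For small $\delta$, the probability of success is
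$$\Omega\big(\delta(\log n)^{1-d}e^{-\delta\lambda a}\big)\ge n^{-\gamma/4}.$$
So w.h.p. some copy succeeds. ∎

## 5 Main Results

### 5.1 $K_{2,r}$ Detection with Random Ports

**Theorem 1.** *Consider connected entity–attribute graphs on $n$ nodes with random ports.*

*(a) **(Necessity.)** There is such a graph on which depth $\lfloor\log_2n-2\log_2\log_2n\rfloor$ fails.*

*(b) **(Sufficiency.)** A single ego-free network of depth $\lceil\log_2n+2\log_2\log_2n\rceil+3$ has the following property. On every such graph, with probability $1-O(1/\log n)$, it computes $\mathrm{Dup}_r$ at all entities.*

*Proof of part (a): necessity.*

**Construction.** Let $K$ be the stated depth, and let $L\in\{K,K+1\}$ be even. Use one entity type, one attribute type and one edge type.

Gadget $A$ consists of entities $u,v$ sharing attributes $a_1,\dots,a_r$, together with a path of length $L$ starting at $a_1$. Gadget $A'$ consists of two copies of $A$ in which the two edges $va_1$ are crossed between the copies. This is the double cover of [10] with paths attached.

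In $A$, the entity $u$ is a duplicate. In $A'$, a copy of $u$ shares $r-1$ attributes with one entity and at most one with any other, so it is not.

Take $m=\Theta(n/K)$ gadgets of each kind and identify the far ends of all the paths. Add leaves at the resulting attribute to reach $n$ nodes. This attribute is at distance more than $K$ from every copy of $u$.

**Indistinguishability.** The other nodes of $A$ have $N=\Theta(2^K)$ possible numberings. A copy of $A'$ carries the lift of one of them with probability $1/N$. Since $m/N\to\infty$, w.h.p. some copy does. Fix the first such copy. Independently, w.h.p. some copy of $A$ carries the corresponding numbering. The two entities $u$ then have the same depth-$K$ view. ∎

*Proof of part (b): sufficiency.* Put $k=\lceil\log_2n+2\log_2\log_2n\rceil$ and fix a constant $R$. We show that, with probability $1-O(1/\log n)$, distinct nodes at distance at most $R$ have different views of depth $k+1$.

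**Shadows.** Suppose $x\ne y$ have equal views. Each walk from $x$ within the depth of the view has a *shadow*, the walk from $y$ that uses the same ports. A walk and its shadow are never at the same node at the same time. Otherwise, retracing their common arrival ports would give $x=y$.

Call a node *inner* if it has degree at least two. If $x$ and $y$ are leaves, their neighbours are distinct inner nodes with equal views of depth $k$. So it is enough to treat inner $x,y$ at depth $k$. Put $M=\lceil8\log_2n\rceil$.

**Case 1: at least $M$ inner nodes lie within distance $k-1$ of $x$.** Let $z_1=x,z_2,\dots,z_M$ be the first of them in breadth-first order. Reveal the ports at $x$ and $y$, and process the remaining $z_i$ in turn.

The ports already revealed determine the end $z_i'$ of the shadow of the tree path to $z_i$. Equality of views requires $z_i'\ne z_i$, equal degrees, and equal arrival ports. Reveal the ports at both nodes. If either node was previously unrevealed, these requirements hold with conditional probability at most $1/2$.

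Each step reveals at most two nodes, so at least $(M-2)/2$ steps are of this kind. The views agree with probability at most $2n^{-4}$, and we sum over at most $n^2$ pairs.

**Case 2: Case 1 does not hold, and some node $w$ is at distance at least $k-1$ from $x$.** Now there are fewer than $M$ choices of $y$. Start at whichever of $x,y$ is nearer to $w$. Follow a shortest path towards $w$ for $k-R-2$ steps, revealing ports as before.

Each new node of this path is inner. It is also nearer to $w$ than all earlier nodes of the path and its shadow, so it is unrevealed. The views therefore agree with probability at most $2^{R+2-k}$. The sum over pairs is at most $nM2^{R+2-k}=O(1/\log n)$.

**Case 3: neither holds.** Then the graph has fewer than $M$ inner nodes, and every node is within distance $k-2$ of $x$. Fix an inner node $z$ with $\Omega(n/\log n)$ leaf neighbours. It also has an inner neighbour, since the graph is not a star.

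The ports at $z$ that lead to leaves form a random nonempty proper subset of its ports. This subset equals the corresponding subset at another given node with probability at most $1/\deg z$. So, with probability $1-O(\log^2n/n)$, no other node has the depth-2 view of $z$. But the shadow of a shortest path from $x$ to $z$ would end at such a node.

**Readout.** Take $R=4$. At depth $k+3$, entity $u$ knows the depth-$(k+1)$ view at the end of every path $u,a,v$. Grouping these paths by that view groups them by $v$. Thus $u$ knows the type of each such $v$ and its overlap with $u$, which determines $\mathrm{Dup}_r(u)$. ∎

**Remark 1 (Scope).** With a larger constant $R$, the same readout recovers any neighbourhood of fixed radius. Hence $\log_2n+O(\log\log n)$ ego-free layers simulate every fixed-depth network with ego IDs. The entity–attribute orientation matters here. On a directed cycle, the separate incoming and outgoing numberings of [10] leave nothing to randomise.

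### 5.2 $K_{2,2}$ Detection on Random Tables

The obstruction in Theorem 1 needs many short cycles that are not duplicates. A random table has very few of these, and a different obstruction takes over.

**Example 1 (The comb).** Take two entities sharing two attributes, and attach a long path, the *ray*, to one shared attribute. In the view, the 4-cycle unrolls into a line with a copy of the ray at every fourth node. The copy at position $i$ has $(K-|i|)/2+O(1)$ entities within depth $K$. So the view is a comb with
$$K^2/8+O(K)$$
entities, of which $K^2/16+O(K)$ lie on each side of the root.

A tree-like region of the table can imitate this view at a probability cost of $e^{-\kappa}$ per entity. Solving $ne^{-\kappa K^2/8}=1$ suggests the threshold. The main task is to show that no imitation is cheaper.

**Theorem 2.** *Let $r=2$, $0<\alpha<1$ and $0<\varepsilon<1$. On the bulk of the random table, with adversarial or random ports:*

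*(a) **(Necessity.)** Depth $\lfloor(1-\varepsilon)\sqrt{8\ln n/\kappa}\rfloor$ fails.*

*(b) **(Sufficiency.)** Depth $\lceil(1+\varepsilon)\sqrt{8\ln n/\kappa}\rceil$ suffices.*

*Proof of part (a): necessity.*

**Construction.** Let $K$ be the stated depth. Let $P$ consist of a planted pair $u,v$ on columns 1 and 2, with a ray of $K+2$ single entities attached to their column-1 attribute. The attributes along the ray alternate between columns 1 and 2, and $o$ is its last attribute. All remaining attributes are leaves. Fix any port numbering of $P$.

Let $K'\in\{K+1,K+2\}$ be odd. Regard the tree $P'=T_{K'}(P,u)$ as a table of single entities, with ports inherited at depths less than $K'$. Choose its attachment attribute at depth $K'$.

**Occurrence.** For $P$, the left side of (3) is $n^\alpha e^{-O(K)}=n^{\alpha-o(1)}$.

The table $P'$ has $k=K^2/8+O(K)$ entities. It has $O(K)$ attributes of degree three, at most $k$ of degree two, and all its other attributes are leaves. Hence, with random ports, $\pi\ge(2\cdot d!)^{-k}e^{-O(K)}$.

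An automorphism of $P'$ is determined by the image of one entity and by choices at the attributes of degree three. So $|\mathrm{Aut}\,P'|=e^{O(K)}$. The left side of (3) is therefore at least
$$ne^{-\kappa K^2/8-O(K)}\ge n^{\varepsilon-o(1)}.$$
By Lemma 4, w.h.p. both tables occur in the bulk. An adversary can assign the prescribed ports directly.

**Conclusion.** Both attachment points are at distance more than $K$ from the roots. The root of $P$ is a duplicate, the root of $P'$ is not, and their depth-$K$ views agree. ∎

For the upper bound, let $K_1$ be the largest even integer not exceeding $K-2g_0-1$.

Suppose $T_K(G,u)\cong T_K(G^*,u^*)$, where $G^*$ is a table and $u^*$ lies on a 4-cycle. The isomorphism transfers walks from $G^*$ to $G$, and we call the resulting nodes and paths *copies*. Walking around the 4-cycle in both directions gives a non-backtracking walk
$$x_{-K_1},\dots,x_0=u,\dots,x_{K_1}$$
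in $G$, which we call the *spine*.

**Lemma 5.** *If the isomorphism preserves ports, then the spine either is a path or runs around a single cycle.*

*Proof.* The two attributes of the 4-cycle lie in different columns. Its two entities have different ports at each of these attributes. So $x_i=x_j$ implies $i\equiv j\pmod4$.

The ports along the spine have period four, and they determine the next node in either direction. A coincidence $x_i=x_j$ therefore propagates along the whole spine. Taking $j-i>0$ minimal gives the cycle. ∎

*Proof of part (b): sufficiency.*

**Readout.** Let $K$ be the stated depth. The network accepts $u$ if its view, including ports, is that of a duplicate $u^*$ in some table $G^*$ having a node at distance $K$ from $u^*$.

Assume the conclusions of Lemma 3. Every duplicate in the bulk is accepted, since we can take $G^*=G$. It remains to show that w.h.p. no non-duplicate is accepted.

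Let $u$ be an accepted non-duplicate. It is necessarily single. In $G^*$, choose a 4-cycle through $u^*$ and a shortest path from $u^*$ to a node at distance $K$. Let $c^*$ be the last node of this path on the cycle. The rest of the path is a ray of length at least $K-2$. By Lemma 5, one of the following cases holds.

**Case 1: the spine is a path.** All but $O(1)$ spine nodes are clean. At each clean copy $x_i$ of $c^*$ with $|i|<K_1$, take the copy of the ray up to depth $K_1$ in the view. Include all attributes of its entities off the spine.

By cleanness, these pieces and the spine form a tree $S$ embedded in $G$. As in Example 1, $S$ has $k=K^2/8+O(K)$ entities off the spine. Mark their $(d-1)k$ child attributes.

Classify each marked attribute by three things: its column, its parent's position along the ray, and whether that parent is the last entity of its copy. There are $O(K)$ classes.

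The marked attributes have $g_0$-generation teeth, by cleanness and Lemma 3(a). By the choice of $K_1$, these teeth lie within the view. All teeth in one class are read from the same attribute of $G^*$, with the same incident edges omitted. They are therefore isomorphic.

There are $e^{O(K)}$ possibilities for the image of $S$ in $\hat G$ together with its classes. Indeed, it is enough to specify the columns of the cycle and the ray, the node $c^*$, the $O(1)$ unclean positions, and which of these are planted or merged. Each resulting pattern has $\mu\le n\lambda^ke^{O(K)}$. By Lemma 2(b), the expected number of occurrences is at most
$$n\,e^{-\kappa_0K^2/8+O(K)}.\tag{4}$$
This count does not refer to ports, so it covers all adversarial numberings at once.

With random ports there are two further constraints. Entities at the same ray position must number their $d$ columns identically. Attributes joining consecutive ray entities at the same position must give the same number to their parent, and these attributes have degree at least two.

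Given $G$ and the embedding, these constraints hold with probability at most $(2\cdot d!)^{-k+O(K)}$. This replaces $\kappa_0$ by $\kappa$ in (4). In both port models the bound is at most $n^{-\varepsilon+o(1)}$.

**Case 2: a cycle $Z$ of $B$ contains both spine edges at $u$.** We do not use ports in this case. By Lemma 3(c), $B$ is unicyclic and has only single entities. We have $|Z|\le2K$, and $|Z|>4$ because $u$ is not a duplicate.

A non-backtracking walk in $B$ that leaves $Z$ never returns. There are thus two possibilities.

- The walk $x_0,x_1,\dots$ goes around $Z$ within $K/2$ steps. Put $j=|Z|$. The columns alternate around $Z$, so $4\mid j$ and $j\ge8$.
- Otherwise put $j=4\lfloor K/8\rfloor$. Then $x_0,\dots,x_j$ is a path.

Exactly $j/4$ of the nodes $x_0,\dots,x_{j-1}$ are copies of $c^*$. Discard the copy, if any, at which the walk leaves $Z$. For large $n$, some number $J\ge2$ remain. At each of them, mark the first attribute of the copy of the ray. This is the node itself if $c^*$ is an attribute.

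Let $S$ consist of $Z$, the walk up to $x_j$, and the marked attributes. It has $O(J)$ nodes and cycle rank one. Hence there are $e^{O(J)}$ such marked patterns, each with $\mu(S)=e^{O(J)}$.

The rest of $B$ consists of trees hanging from $S$. So the marked attributes have teeth of $g=\lfloor K/8\rfloor$ generations, all lying within the view. These teeth are copies of one tree, which is tall because it contains the beginning of the ray. By Lemma 2(c) and Lemma 1, the expected number of occurrences is at most
$$\sum_{J\ge2}e^{O(J)}q_g^{J-1}=o(1).$$

Thus w.h.p. neither case occurs. ∎

**Remark 2 (Detection precedes identification).** Apply Lemma 4 to an alternating path of $c\ln n$ entities with periodic ports, for small $c>0$. It shows that the bulk contains entities at distance four whose views agree to depth $\Omega(\log n)$. So even on random tables, views are not local identifiers at the depth of Theorem 2.

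**Remark 3 (Small components).** Consider components consisting of an 8-cycle that alternates between two columns, with all other attributes leaves. Their number has first and second moments $\Theta(1)$, so one exists with probability bounded away from zero. Such a component covers an isolated planted pair, and such pairs exist w.h.p. The ports also match with constant probability. For $r=2$, therefore, no depth suffices on the whole table.

### 5.3 $K_{2,r}$ Detection on Random Tables for $r\ge3$

For $r\ge3$, the unfolding of $K_{2,r}$ grows exponentially, so imitations die out much sooner.

**Theorem 3.** *Let $r\ge3$ and $0<\alpha<1$, and put $K^*=2\ln\ln n/\ln(r-1)$. There is a constant $C$ such that, with adversarial or random ports:*

*(a) **(Necessity.)** Depth $\lfloor K^*-C\rfloor$ fails on the bulk.*

*(b) **(Sufficiency.)** Depth $\lceil K^*+C\rceil$ suffices on the whole table.*

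*Proof of part (a): necessity.* Define $P$ and $P'$ as in Theorem 2(a), with the pair now sharing columns $1,\dots,r$.

The unfolding of $K_{2,r}$ has $O((r-1)^{i/2})$ nodes at depth $i$, and each carries at most one ray. So the number of entities of $P'$ is
$$k=O\Big(\sum_{i\le K'}(r-1)^{i/2}(K'-i+1)\Big)=O\big((r-1)^{K/2}\big).$$
All degrees are bounded, so the left side of (3) for $P'$ is at least $ne^{-O(k)}$. This exceeds $\sqrt n$ when $C$ is large. For $P$ it is again $n^{\alpha-o(1)}$. Lemma 4 finishes the proof as before. ∎

*Proof of part (b): sufficiency.* Accept $u$ if its view, including ports, is that of a duplicate $u^*$ in some table. All duplicates are accepted.

Suppose a non-duplicate $u$ is accepted. Choose an entity $v^*$ and $r$ columns in which it agrees with $u^*$. Form the spine from two of these columns.

If the spine is a path, Lemma 3(d) gives a clean entity $x_i$ with $0\le i=O(1)$. If it runs around a cycle, take $i=0$ and use Lemma 3(c). In both cases, the edge of $x_i$ in a third shared column leads into a tree of single entities.

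Within this tree, take the copy of the corresponding branch of the unfolding of $K_{2,r}$, up to depth $K_1$, with all attributes of its entities. It has
$$k\ge(r-1)^{(K_1-i)/2-1}$$
entities. Mark their $(d-1)k$ child attributes.

The tooth at a marked attribute is determined by its column, by whether its parent copies $u^*$ or $v^*$, and by whether that parent has depth $K_1$. So there are at most $4d$ classes, and $O(1)$ possible patterns. By Lemma 2(b), the expected number of occurrences is $O(ne^{-\kappa_0k})$. For large $C$ we have $k\ge2\ln n$, and this tends to zero. ∎

### 5.4 $K_{2,2}$ Detection Without Ports

**Theorem 4.** *Let $r=2$ and $0<\varepsilon<1$, and consider networks without ports on the bulk of the random table.*

*(a) **(Few duplicates.)** If $\alpha<1/2$, both parts of Theorem 2 hold with $\kappa=\kappa_0$.*

*(b) **(Many duplicates.)** If $\alpha>1/2$, depth $\lfloor(1-\varepsilon)(2\alpha-1)\ln n/\kappa_0\rfloor$ fails.*

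*Proof of part (a).* Necessity follows from Theorem 2(a) by forgetting the ports.

For sufficiency, use the same readout without ports. The estimates for Cases 1 and 2 are unchanged. Since Lemma 5 is unavailable, we must also consider the possibility that neither case holds.

Then $B$ has a cycle. As $\alpha<1/2$, Lemma 3(b) shows that $\hat B$ has exactly one *defect*, which is either a planted node or a cycle. Because Case 2 does not hold, one spine edge at $u$ is a bridge of $\hat B$ with the defect on the side of $u$.

Beyond that bridge, the construction of Case 1 gives half a comb, with $K^2/16+O(K)$ entities. Add to this pattern the defect and a path to it from $u$. This adds $O(K)$ nodes and reduces the factor $n$ in $\mu$ to $O(n^\alpha)$. By Lemma 2(b), the expected number of occurrences is at most
$$n^\alpha e^{-\kappa_0K^2/16+O(K)}\le n^{\alpha-1/2+o(1)}=o(1).\qquad∎$$

*Proof of part (b).*

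**Construction.** Take six entities with the following values in columns 1 and 2.

| Entities | Column 1 | Column 2 |
|---|---|---|
| planted pair $v_1,v_2$ | $a$ | $b$ |
| planted pair $v_3,v_4$ | $a'$ | $b'$ |
| single $u$ | $a$ | $b''$ |
| single $u'$ | $a'$ | $b''$ |

Let $K$ be the stated depth. Attach identical rays of $\lceil K/2\rceil+1$ entities at $a$ and $a'$, and make all other attributes leaves. Call this table $P$, and let $o$ be the end of one ray.

**Indistinguishability.** Partition the nodes into the following classes: the six entities; $\{a,a'\}$; $\{b,b',b''\}$; the leaves of the six entities, grouped by column; and the pairs of corresponding nodes of the two rays, including their leaves.

Any two nodes in one class have equally many neighbours in every class. By induction on depth, $u$ and $v_1$ have the same view in $P$. Yet only $v_1$ is a duplicate. Both are at distance more than $K$ from $o$.

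**Occurrence.** Here $p=2$, $k=K+O(1)$ and $|\mathrm{Aut}\,P|=O(1)$. The left side of (3) is $\Omega(n^{\varepsilon(2\alpha-1)})$, so Lemma 4 applies. ∎

## 6 Discussion

**The price of omitting ego IDs.** With ego IDs, four layers compute $\mathrm{Dup}_r$ on every simple entity–attribute graph [10]. Table 1 gives the depth needed without them.

| Input | Ports | $r$ | Least ego-free depth | Source |
|---|---|---|---|---|
| Worst graph | adversarial | $\ge2$ | no depth suffices | [10] |
| Worst connected graph | random | $\ge2$ | $\log_2n\pm O(\log\log n)$ | Theorem 1 |
| Random table | either | $2$ | $(1+o(1))\sqrt{8\ln n/\kappa}$ | Theorem 2 |
| Random table | either | $\ge3$ | $2\ln\ln n/\ln(r-1)\pm O(1)$ | Theorem 3 |
| Random table, $\alpha<1/2$ | none | $2$ | $(1+o(1))\sqrt{8\ln n/\kappa_0}$ | Theorem 4 |
| Random table, $\alpha>1/2$ | none | $2$ | $\Omega(\log n)$ | Theorem 4 |

*Table 1. Depth needed to be correct at all entities w.h.p. The rows for random tables refer to the bulk.*

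**Proxies.** The proofs identify what an ego-free network can exploit: a duplicate has a periodic view. An input can defeat this signal only by giving non-duplicates periodic views too. Each threshold is the depth at which the last such accident disappears. For the same reason, a stricter matching rule is easier on average, since a larger $r$ forces more periodicity.

**Limitations and future work.** As in [10], the upper bounds concern what networks of unrestricted width can express. They make no claim about training or running time, and we report no experiments. The last row of Table 1 has no matching upper bound, and the case $\alpha=1/2$ without ports is open. We have also not treated tables in which a constant fraction of the records are duplicates.

## References

1. R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
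2. M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. *STOC*, 2025.
3. D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
4. L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
5. A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
6. B. Bollobás, S. Janson, O. Riordan. Sparse random graphs with clustering. *Random Structures & Algorithms*, 2011.
7. D. Dereniowski, A. Kosowski, D. Pająk. Distinguishing views in symmetric networks: a tight lower bound. *Theoret. Comput. Sci.*, 2015.
8. J. Ding, Y. Jiang, H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. *IEEE Trans. Inform. Theory*, 2023.
9. B. Egressy, L. von Niederhäusern, J. Blanuša, E. Altman, R. Wattenhofer, K. Atasu. Provably powerful graph neural networks for directed multigraphs. *AAAI*, 2024.
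10. A. Ganesan. A tight expressivity hierarchy for GNN-based entity resolution in master data management. arXiv:2603.27154, 2026.
11. J. M. Hendrickx. Views in a graph: to which depth must equality be checked? *IEEE Trans. Parallel Distrib. Syst.*, 2014.
12. A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. *LICS*, 2015.
13. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
14. E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
15. R. Sato, M. Yamada, H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*, 2019.
16. R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
17. O. Verbitsky, M. Zhukovskii. Canonical labeling of sparse random graphs. *STACS*, 2025.
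18. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
19. M. Yamashita, T. Kameda. Computing on anonymous networks, Part I: characterizing the solvable cases. *IEEE Trans. Parallel Distrib. Syst.*, 1996.
20. J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. *AAAI*, 2021.
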